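# The worst case of multi-policy improvement in constrained Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-policy improvement step of Chang (2015) turns feasible policies of a finite constrained Markov decision process (CMDP) into a feasible policy that is no worse. This note asks how long the step can go on improving. We first show that repeating it can visit every policy, with at most two actions per state, when the cost-discounting factor is exponentially close to one. This gives the exact worst-case distribution of the time until the step stops improving the current policy of the associated random search. With $N$ uniform samples per iteration from $M=2^n$ policies, the worst-case mean is asymptotic to $1.2533\ldots\times\sqrt{M/N}$ as $M/N\to\infty$. We then fix any rational discounting factors and prove that it is PSPACE-complete to decide whether repeated improvement of a given feasible policy ever increases its objective value.

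*Keywords:* Markov decision processes; Policy improvement; Random search; Constrained optimization; Computational complexity

## 1. Introduction

A finite CMDP has a state set $X$, action sets $A(x)$, transition probabilities $P^a_{xy}$, rewards $R(x,a)$ and costs $D(x,a)$. Let $\Pi$ be the set of stationary deterministic policies. For discounting factors $\gamma,\beta\in(0,1)$ and $\pi\in\Pi$, put

$$V^\pi(x)=E_x\sum_{t\ge0}\gamma^tR(X_t,\pi(X_t)),\qquad J^\pi(x)=E_x\sum_{t\ge0}\beta^tD(X_t,\pi(X_t)).$$

Write $V^\pi_\delta$ and $J^\pi_\delta$ for the averages under an initial distribution $\delta$. Given a budget $\kappa\in\mathbb R$, the goal is to maximize $V^\pi_\delta$ over the feasible set $\Pi_f=\{\pi:J^\pi_\delta\le\kappa\}$. This problem is NP-hard (Feinberg, 2000).

Chang (2015) improves a feasible policy by one step of policy iteration (PI), restricted to actions whose extra cost fits within the unused budget. His random search applies this step to the current policy and to sampled feasible policies, and keeps the best result. Each iteration is cheap because no unconstrained MDP is solved. Related restricted steps appear in Chang (2006, 2014, 2023) and, for randomized policies, in Chow et al. (2019). We ask how many iterations can pass before the step has nothing left to do. To our knowledge, the only general bound available is the number of policies.

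If $D=0$ and $\kappa=0$, repeating the step is ordinary PI, about which much is known. PI can take exponentially many iterations when rewards are undiscounted or $\gamma$ is close to one (Fearnley, 2010; Hollanders, Delvenne, & Jungers, 2012), even with deterministic transitions (Zhong & Ye, 2026). Predicting its run under Dantzig's rule is PSPACE-complete in an undiscounted setting (Fearnley & Savani, 2015). However, PI with two actions per state visits only $O(|\Pi|/\log|\Pi|)$ policies (Mansour & Singh, 1999), and for fixed $\gamma$ it is strongly polynomial (Ye, 2011; Scherrer, 2016).

We show that a single constraint removes both guarantees. First, for $\beta$ exponentially close to one, the step can visit all $|\Pi|$ policies (Theorem 1). We use this to find the exact worst-case distribution of the time at which the random search stalls, for uniform sampling and $|\Pi|$ a power of two (Theorem 2).

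We then fix rational $\gamma$ and $\beta$, equal or not. It is PSPACE-complete to decide whether repeated improvement ever increases $V_\delta$ (Theorem 3). The hard instances have a single initial state and exponentially small numbers of polynomial bit-length. Deciding whether a better feasible policy exists is in NP. So, unless NP = PSPACE, predicting the heuristic is harder than solving the CMDP.

The proofs use several earlier ideas. The chain of states in Theorem 1 follows Melekopoglou and Condon (1994), who use a poor switching order; here the feasibility test forces that order. The upper bound in Theorem 2 adapts the sample-then-ascend argument of Aldous (1983). Theorem 3 is a result of the type introduced for local search by Papadimitriou, Schäffer, and Yannakakis (1990). In its proof, a state with no slack acts as a C-element (Muller & Bartky, 1959), a switch that changes only when its two inputs agree.

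## 2. Repeated multi-policy improvement

For $\pi\in\Pi$, define

$$\Delta V^\pi(x,a)=R(x,a)+\gamma\sum_yP^a_{xy}V^\pi(y)-V^\pi(x),$$

$$\Delta J^\pi(x,a)=D(x,a)+\beta\sum_yP^a_{xy}J^\pi(y)-J^\pi(x),$$

and the *slack* $s(\pi)=(1-\beta)(\kappa-J^\pi_\delta)$. For feasible $\pi$, the feasible action set of Chang (2015) is

$$A_{J^\pi}(x)=\{a\in A(x):\Delta J^\pi(x,a)\le s(\pi)\}.$$

It contains $\pi(x)$. Let $\phi_\pi(x)$ maximize $\Delta V^\pi(x,\cdot)$ over this set. Ties go to $\pi(x)$ if possible, and otherwise follow a fixed order. For nonempty $\Lambda\subseteq\Pi_f$, multi-policy improvement returns a member $\psi(\Lambda)$ of $\{\phi_\pi:\pi\in\Lambda\}$ with largest $V_\delta$. In particular, $\psi(\{\pi\})=\phi_\pi$.

Call $(x,a)$ a *permitted switch* at $\pi$ if $\Delta V^\pi(x,a)>0$ and $\Delta J^\pi(x,a)\le s(\pi)$. For $\phi=\phi_\pi$ with transition matrix $P^\phi$,

$$V^\phi-V^\pi=(I-\gamma P^\phi)^{-1}\Delta V^\pi(\cdot,\phi(\cdot)),\qquad J^\phi-J^\pi=(I-\beta P^\phi)^{-1}\Delta J^\pi(\cdot,\phi(\cdot)).\tag{1}$$

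Hence $\phi$ is feasible and $V^\phi\ge V^\pi$, strictly at every switched state. Repeated improvement therefore changes the policy at most $|\Pi|-1$ times. This bound is attained.

**Theorem 1.** *Let $n\ge1$, $\gamma\in(0,1)$ and $1-2^{-3n-5}\le\beta<1$. There is a CMDP with $n$ two-action states and $n+3$ one-action states such that, for every $\delta$, all $2^n$ policies are feasible and repeated improvement from one of them visits them all.*

**Proof.** Put

$$\eta=2^{-n-1},\qquad t_i=1-2^{2-i},\qquad q_i=2^{-i}(1+\eta t_i)\in[2^{-i-1},1).$$

The states are $z_i,\bar z_i$ for $1\le i\le n+1$, and an absorbing sink. For $i\le n$, both $z_i$ and $\bar z_i$ stay where they are with probability $1-q_i$. Otherwise they move as follows.

- State $z_i$ has actions $\sigma_i=\pm1$. It moves to $z_{i+1}$ if $\sigma_i=1$ and to $\bar z_{i+1}$ if $\sigma_i=-1$.
- State $\bar z_i$ moves to each of these two states with equal probability.

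For each $j\le n$, state $z_{n+1}$ moves to $\bar z_j$ with probability $4^{-j}$, and $\bar z_{n+1}$ moves to $z_j$ with probability $4^{-j}$. Their remaining probability goes to the sink. Let $R=D=1$ at $z_{n+1}$ and $R=D=0$ elsewhere, and let $\kappa=2^{-n}/(1-\beta)$. Each visit to $z_{n+1}$ is followed by absorption with probability at least $2/3$. Thus $0\le J^\pi\le3/2$, and every policy is feasible.

Fix a policy and put $p_i=\sigma_i\cdots\sigma_n$. Let $W$ be its value function under a discounting factor $\lambda\in\{\gamma,\beta\}$, and let $u_i=W(z_i)-W(\bar z_i)$. With $\theta_i=\lambda q_i/(1-\lambda+\lambda q_i)$, the evaluation equations give

$$u_i=\tfrac12\theta_i\sigma_iu_{i+1}\quad(i\le n),\qquad u_{n+1}=1-\lambda\sum_{j\le n}4^{-j}u_j.$$

Write $\Theta_i=\theta_i\cdots\theta_n$, with $\Theta_{n+1}=p_{n+1}=1$. Then $u_i=2^{i-n-1}\Theta_ip_iu_{n+1}$. For the switch at $z_i$, the quantity $\Delta V^\pi$ (if $\lambda=\gamma$) or $\Delta J^\pi$ (if $\lambda=\beta$) therefore equals

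$$-\lambda q_i\sigma_iu_{i+1}=-p_i\,2^{-n}\,\frac{\lambda\Theta_{i+1}(1+\eta t_i)}{1+\eta\sum_{j\le n}2^{-j}\lambda\Theta_jp_j}.\tag{2}$$

The fraction is positive. So the switch is permitted exactly when $p_i=-1$ and

$$2^ns(\pi)\Big(1+\eta\sum_{j\le n}2^{-j}\beta\Theta_jp_j\Big)-\beta\Theta_{i+1}(1+\eta t_i)\ge0,\tag{3}$$

where the $\Theta_j$ are now taken at $\lambda=\beta$.

Let $\zeta=2^{n+2}(1-\beta)\le2^{-2n-3}$. Since $1-\theta_j\le(1-\beta)/q_j\le2^{j+1}(1-\beta)$, every $\beta\Theta_j$ lies in $[1-\zeta,1]$. So does $2^ns(\pi)=1-2^n(1-\beta)J^\pi_\delta$. With $Z=\sum_{j\le n}2^{-j}p_j$, the left side of (3) thus differs from $\eta(Z-t_i)$ by at most

$$(2+3\eta)\zeta<\eta2^{-n}.$$

If $p_1=\dots=p_{i-1}=1$, then $Z\ge t_i+2^{-n}$. Otherwise $Z\le t_i-2^{-n}$. Hence the only permitted switch is at the least $i$ with $p_i=-1$.

That switch negates $p_1,\dots,p_i$, so it adds one to the integer $\sum_{j\le n:\,p_j=1}2^{j-1}$. The map $\sigma\mapsto p$ is a bijection. Starting from $p=(-1,\dots,-1)$, the iteration therefore visits every policy. ∎

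## 3. Random search

We consider the random search of Chang (2015) in the following form. Start from $\pi_0\in\Pi_f$. At iteration $k\ge1$, draw $N$ independent policies from a distribution $d$ on $\Pi$. Let $\Lambda_k$ consist of $\pi_{k-1}$ and the feasible samples, and set $\pi_k=\psi(\Lambda_k)$.

Call a feasible policy $\pi$ *stalled* if $V^{\phi_\pi}_\delta=V^\pi_\delta$, and let

$$T=\min\{k\ge0:\pi_k\text{ is stalled}\}.$$

Every optimal feasible policy is stalled, but a stalled policy need not be optimal. If $\delta$ has full support, (1) shows that $\pi$ is stalled exactly when $\phi_\pi=\pi$.

**Theorem 2.** *Let $d$ be uniform and $M=|\Pi|\ge2$. For every CMDP and every feasible $\pi_0$, we have $T\le M-1$ and*

$$\Pr(T>k)\le\prod_{i=2}^{k+1}\Big(1-\frac iM\Big)^N,\qquad0\le k\le M-2.\tag{4}$$

*Consequently $E[T]\le1+c\sqrt{M/N}$, where $c=\int_0^\infty e^{-t^2/2}\,dt=1.2533\ldots$*

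*For the CMDP and starting policy of Theorem 1, with any $\delta$ of full support, (4) is an equality for every $k$. There $T$ is the time at which the optimal policy is found, and $E[T]\sim c\sqrt{M/N}$ as $M/N\to\infty$.*

**Proof.** List the feasible policies by decreasing $V_\delta$. Among policies of equal value, put the stalled ones last.

Suppose $T>k$. Then $\pi_0,\dots,\pi_k,\phi_{\pi_k}$ have strictly increasing values, so $k+2\le|\Pi_f|\le M$. Let $\xi$ be a feasible sample from iteration $j\le k$. We have

$$V^{\pi_j}_\delta\ge V^{\phi_\xi}_\delta\ge V^\xi_\delta,$$

and equality throughout forces $\xi$ to be stalled. As $\pi_j$ is not stalled, it precedes $\xi$ in the list. Hence so do all $k-j+2$ policies $\pi_j,\dots,\pi_k,\phi_{\pi_k}$. Every sample from iteration $j$ must therefore avoid the first $k-j+2$ entries of the list. Independence gives (4). Its right side is at most $e^{-Nk^2/(2M)}$, and summing over $k$ bounds the mean.

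In the CMDP of Theorem 1, let $\operatorname{rk}(\pi)$ be the number of policies better than $\pi$. By (1) and full support, $V_\delta$ increases strictly along the path through all policies. Thus $\operatorname{rk}(\phi_\pi)=\max\{\operatorname{rk}(\pi)-1,0\}$. Writing $\xi_{j,1},\dots,\xi_{j,N}$ for the samples from iteration $j$, we get

$$\operatorname{rk}(\pi_k)=\max\Big\{0,\ \min\Big\{M-1-k,\ \min_{j\le k,\,i\le N}\big(\operatorname{rk}(\xi_{j,i})-(k-j+1)\big)\Big\}\Big\}.\tag{5}$$

For $k\le M-2$, this is positive exactly when every $\xi_{j,i}$ with $j\le k$ has rank at least $k-j+2$. So (4) is an equality.

Finally, fix $t>0$ and let $k=\lfloor t\sqrt{M/N}\rfloor$. As $M/N\to\infty$, the logarithm of the product in (4) is

$$-\frac{Nk(k+3)}{2M}+O\Big(\frac{Nk^3}{M^2}\Big)\longrightarrow-\frac{t^2}2.$$

Fatou's lemma and the upper bound give the asymptotics of the mean. ∎

**Remark 1.** No $d$ chosen independently of the CMDP improves the order $\sqrt{M/N}$. Relabel the two actions at each $z_i$ uniformly at random. Each sample is then marginally uniform, so $\Pr(T\le k)\le Nk(k+3)/(2M)$ on average over relabelings, for $k\le M-2$. If $M\ge4N$, some relabeling has $T>\lfloor\frac12\sqrt{M/N}\rfloor$ with probability at least $1/2$.

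**Remark 2.** By (5), $\operatorname{rk}(\pi_k)$ is within $k$ of the least of $Nk$ uniform ranks. For fixed $N$ and $k\ge1$, the probability that a fresh sample beats $\pi_k$ therefore tends to $1/(Nk+1)$ as $n\to\infty$. For $N\ge2$, the $O(N^{-k})$ rate stated for this probability in Chang (2015) thus cannot hold with a constant independent of the CMDP.

## 4. Fixed discounting factors

Theorem 1 takes $\beta$ close to one. The next result holds for any rational discounting factors, for example $\gamma=\beta=1/2$.

**Theorem 3.** *Fix rational $\gamma,\beta\in(0,1)$. Given a CMDP with rational data and a feasible $\pi_0$, let $\pi_{k+1}=\phi_{\pi_k}$. Deciding whether $V^{\pi_k}_\delta>V^{\pi_0}_\delta$ for some $k$ is PSPACE-complete. Hardness holds for instances with the following properties, where $n$ is a size parameter.*

*(a) There are $56n+58$ states with at most two actions each, $|R|,|D|\le1$, and $\delta$ is a point mass.*

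*(b) $V^{\pi_k}_\delta=0$ for all $k\le2^n$. Afterwards the value either stays zero or jumps to at least $7/8$.*

*(c) While the value is zero, the slack is zero and there is at most one permitted switch.*

By (c), no other rule for choosing among permitted switches can help. The proof has three parts: we encode a network of bits in a CMDP, build subroutines from the bits, and use these to evaluate a quantified Boolean formula.

### 4.1. Networks

A *network* has bits $b_1,\dots,b_m\in\{0,1\}$ with $m\ge2$, odd integers $\alpha_i,\alpha_i'$, and even integers $L_{ij}$ for $i\ne j$. Its forward and backward signals are the odd integers

$$f_i=\alpha_i+\sum_{j<i}L_{ij}b_jf_j,\qquad g_i=\alpha_i'+\sum_{j>i}L_{ij}b_jg_j.\tag{6}$$

Bit $i$ is *enabled* if $b_i=0$ and $f_i,g_i>0$, or if $b_i=1$ and $f_i,g_i<0$.

Rewards will carry the forward signals and costs the backward ones. They share one transition law, so we separate them by scaling them in opposite directions.

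**Lemma 1.** *From a network one can construct, in polynomial time, a number $0<\varepsilon\le\min\{\gamma,\beta\}/32$ and data $P,R,D$ with $|R|,|D|\le1$. The states are $z_i,\bar z_i$ for $i\le m$ and a sink, and only the $z_i$ have a choice of action, from $\{0,1\}$. Under the policy $\pi(z_i)=b_i$:*

*(i) the switch at $z_i$ has $\Delta V^\pi=(1-2b_i)\varepsilon^i\hat f_i$ and $\Delta J^\pi=-(1-2b_i)\varepsilon^{m+1-i}\hat g_i$, where $|\hat f_i-f_i|\le1/3$ and $|\hat g_i-g_i|\le1/3$;*

*(ii) $|V^\pi|,|J^\pi|\le1/8$ everywhere, and $|J^\pi(z_m)+\varepsilon\alpha_m'b_m|\le\varepsilon/4$.*

**Proof.** Let the integer $H\ge2$ bound all $|\alpha_i|$, $|\alpha_i'|$ and $\sum_j|L_{ij}|$. Put $\mu=\min\{\gamma,\beta\}$, $\varepsilon=\mu/(4H^{m+1})$, and

$$w_{ij}=\begin{cases}|L_{ij}|\,\varepsilon^{i-j}/\gamma,&j<i,\\|L_{ij}|\,\varepsilon^{j-i}/\beta,&j>i.\end{cases}$$

Then $\sum_jw_{ij}\le1/(4H^m)$.

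If $L_{ij}>0$, action 1 at $z_i$ moves to $z_j$ with probability $w_{ij}$, and action 0 moves to $\bar z_j$ with that probability. If $L_{ij}<0$, the two targets are exchanged. The remaining probability goes to the sink, which is absorbing and has zero reward and cost. Action 0 has zero reward and cost, while

$$R(z_i,1)=\alpha_i\varepsilon^i,\qquad D(z_i,1)=-\alpha_i'\varepsilon^{m+1-i}.$$

The only action of $\bar z_i$ is a copy of action 0 of $z_i$.

Define $\hat f_i$ by the formula in (i). Then $V^\pi(z_j)-V^\pi(\bar z_j)=b_j\varepsilon^j\hat f_j$, and hence

$$\hat f_i=\alpha_i+\sum_{j<i}L_{ij}b_j\hat f_j+\frac\gamma\beta\sum_{j>i}L_{ij}\varepsilon^{2(j-i)}b_j\hat f_j.$$

Write this as $\hat f=\alpha+F\hat f+G\hat f$, so that $f=\alpha+Ff$. The matrix $F$ is strictly triangular. In the maximum norm, $\|(I-F)^{-1}\|\le H^m$, $\|f\|\le H^{m+1}$ and $\|G\|\le H\varepsilon^2/\mu$. Therefore

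$$\|\hat f-f\|\le\frac\varepsilon4\big(\|f\|+\|\hat f-f\|\big),$$

which gives $\|\hat f-f\|\le1/3$. The same argument applies to $\hat g$, with the index order reversed and $\gamma,\beta$ exchanged.

All rewards and costs are at most $H\varepsilon$ in absolute value, and each step avoids the sink with probability at most $1/(4H^m)$. Thus $|V^\pi|,|J^\pi|\le2H\varepsilon\le1/8$. Also $J^\pi(z_m)$ is within $2H\varepsilon/(4H^m)\le\varepsilon/4$ of $D(z_m,b_m)$. ∎

In particular, at zero slack the switch at $z_i$ is permitted exactly when bit $i$ is enabled.

### 4.2. Blocks

A *block* of length $q$ is a list of bits

$$r_0,\ l_1,\ r_1,\ \dots,\ l_q,\ r_q.$$

The $l_j$ are *left* bits and the $r_j$ are *right* bits. Our blocks form a rooted tree. In the network order, all left bits come first, with parents before children. All right bits follow, with children before parents. The last bit $b_m$ is the bit $r_q$ of the root.

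For a left bit, call $f$ its *drive* and $g$ its *guard*. For a right bit, exchange these names. The *output* $[y]$ of a bit $y$ is its value times its drive.

All left bits of a block share a drive $e_L$, and all its right bits share a drive $e_R$. We also use an auxiliary quantity $h$. At the root, $(e_L,e_R,h)=(1,1,0)$. Every other block has a list of *calls*, which are disjoint index intervals $[i,i']$ of its parent with $1\le i\le i'-2$. Summing over the calls, and using the parent's bits, set

$$e_L=-1+2\sum\big([l_i]-[l_{i'}]\big),\quad e_R=-1+2\sum\big([r_i]-[r_{i'}]\big),\quad h=\sum\big([r_{i'-1}]-[r_{i'}]\big).\tag{7}$$

Each $l_j$ has a *test* $S_j$, an affine function with integer coefficients of right outputs from any blocks. The test *holds* if $S_j\ge0$. Let $K$ be an even integer that exceeds every $|2S_j+1|$ when all outputs are in $\{-1,0,1\}$. Using the block's own bits, define

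$$\begin{aligned}\operatorname{guard}(r_j)&=K\big([l_j]-3[l_{j+1}]-1\big)+1,\\\operatorname{guard}(l_j)&=K\big([r_{j-1}]-3[r_j]-1+4h\big)+2S_j+1,\end{aligned}\tag{8}$$

where $[l_0]$ means $e_L$ and $[l_{q+1}]$ means $0$. By the choice of order, (7) and (8) have the form (6).

A bit is *set* if it equals 1. A block is *empty* if none of its bits is set, and *full* if all are.

**Lemma 2.** *Suppose that in every block the set bits form an initial segment of the list, and that every block is in one of the modes below. Then the enabled bits are as shown.*

| Mode | Condition | Enabled bit |
|---|---|---|
| idle | empty, $e_L\le1$, $e_R\le-1$, $h\le0$ | none |
| running | $(e_L,e_R,h)=(1,1,0)$ | the first unset bit, if it is a right bit or its test holds |
| locked | full, $(e_L,e_R,h)=(\pm1,1,1)$ | none |
| clearing | not empty, $(e_L,e_R,h)=(-1,-1,0)$ | the last set bit |

**Proof.** All outputs are in $\{-1,0,1\}$. So a guard in (8) has the sign of the bracket multiplying $K$ whenever that bracket is nonzero.

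In an idle block, the right bits have negative drive and the left bits have a negative bracket.

In a running block, only unset bits can be enabled. The bracket is $0$ for the first of them and $-1$ for the others.

In a locked block, the right bits have positive drive and the left bits have bracket $1$.

In a clearing block, only set bits can be enabled. The bracket is $-2$ for the last of them and $1$ for the others. ∎

By (7), an empty child of an idle, locked or clearing block is idle. A child of a running block has $(e_L,e_R,h)=(-1,-1,0)$ outside its calls. During a call $[i,i']$, the triple changes only as follows.

| Parent sets | $l_i$ | $r_i$ | $r_{i'-1}$ | $l_{i'}$ | $r_{i'}$ |
|---|---|---|---|---|---|
| Child's triple | $(1,-1,0)$ | $(1,1,0)$ | $(1,1,1)$ | $(-1,1,1)$ | $(-1,-1,0)$ |
| Child's mode | idle | running | locked | locked | clearing |

The hypothesis of Lemma 2 is therefore preserved if the parent waits for the child to be full before setting $l_{i'-1}$, and to be empty before setting $l_{i'+1}$. The tests below impose these waits.

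### 4.3. Evaluating a quantified formula

For $1\le k\le n$, let $\chi_k$ be either "true" or a clause of at most three literals in the Boolean variables $v_k,\dots,v_n$. Define

$$\Phi_0=\text{false},\qquad\Phi_k=\exists v_k\,(\chi_k\wedge\neg\Phi_{k-1}).$$

Deciding the closed formula $\Phi_n$ is PSPACE-hard. Indeed, deciding a quantified formula in 3-conjunctive normal form is PSPACE-complete (Stockmeyer & Meyer, 1973). After padding, its quantifiers alternate and begin and end with $\exists$. Take its $t$ clauses as $\chi_1,\chi_3,\dots,\chi_{2t-1}$, and let every other $\chi_k$ be true. Name its variables $v_{2t+1},\dots,v_n$, from the innermost outward. Then $\Phi_{2t}$ is the negated conjunction of the clauses, and $\Phi_n$ is equivalent to the given formula.

We use blocks $B_0,\dots,B_n$ of length 12 and blocks $C_0,\dots,C_n$ of length 1, so $m=28(n+1)$. The root is $B_n$. The children of $B_k$ are $C_k$, with the call $[1,11]$, and (if $k\ge1$) $B_{k-1}$, with the calls $[2,4]$ and $[5,7]$. Block $B_k$ will compute $\Phi_k$ and store it in $C_k$.

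Write $B[j]$ for the output of $r_j$ in a block $B$. Put $c_k=C_k[1]$ and identify $v_k$ with $B_k[5]$. Thus $v_k$ is 0 during the first call of $B_{k-1}$ and 1 during the second. Let $\nu_k$ be the number of true literals of $\chi_k$, written as an affine function of the $v_j$. If $\chi_k$ is the constant "true", let $\nu_k=1$.

The tests of $B_k$ are as follows. For $k=0$, those that mention $B_{k-1}$ are replaced by 0.

| $j$ | $S_j$ | Waits for |
|---|---|---|
| 1, 4, 7, 11 | $0$ | nothing |
| 2 | $C_k[0]-1$ | $C_k$ to start |
| 3, 6 | $B_{k-1}[12]-1$ | $B_{k-1}$ to be full |
| 5, 8 | $B_{k-1}[0]$ | $B_{k-1}$ to be empty |
| 9, if $k<n$ | $3c_{k+1}+3c_k-\nu_{k+1}$ | the result to be recorded |
| 9, if $k=n$ | $c_n-1$ | the answer "true" |
| 10 | $c_k-1$ | $C_k$ to be full |
| 12 | $C_k[0]$ | $C_k$ to be empty |

The test of $C_0$ is $B_0[9]-1$. For $k\ge1$, the test of $C_k$ is

$$\nu_k-3c_{k-1}+6\big(B_{k-1}[8]-B_{k-1}[9]\big)+7B_k[9]-7.\tag{9}$$

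**Lemma 3.** *Start from $b=0$ and repeatedly flip an enabled bit. At most one bit is enabled at any time, and the run ends after more than $2^n$ flips. If $\Phi_n$ is true, $b_m$ is set by the last flip and not before. If $\Phi_n$ is false, $b_m$ is never set.*

**Proof.** The *position* of a running block is the largest $j$ with $r_j$ set. We first note when the test of a running $C_k$ holds.

Suppose $B_k$ is at position at most 8. The test of $C_0$ then fails. For $k\ge1$, the difference $B_{k-1}[8]-B_{k-1}[9]$ is 1 if $B_{k-1}$ is running at position 8, and is at most 0 otherwise. In the latter case (9) is at most $3+3-7<0$. In the former it is $\nu_k-3c_{k-1}-1$. So the test holds exactly when

$$B_{k-1}\text{ is running at position 8},\quad c_{k-1}=0,\quad\text{and }\chi_k\text{ is true}.\tag{10}$$

If instead $B_k$ is at position 9 and its other descendants are empty, the test holds.

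We prove the following claim by induction on $k$. Suppose that $B_k$ has just started running and its descendants are empty. For each $j>k$, suppose that $B_j$ is running with last set bit $r_2$ or $r_5$, and that $C_j$ is running with last set bit $r_0$ or $r_1$. Then, with one bit enabled at a time:

- $B_k$ reaches position 8 with $c_k$ equal to the truth value of $\Phi_k$.
- If $k<n$, then $B_k$ goes on to become full, with its descendants empty. The only change outside its subtree is that $C_{k+1}$ becomes full, unless it already was, if $\chi_{k+1}\wedge\neg\Phi_k$ is true.

Until $B_k$ is full, each $B_j$ with $j>k$ is held by test 3 or 6. By (10), each $C_j$ with $j>k+1$ is also held, and $C_{k+1}$ can move only while $B_k$ is at position 8. We follow the remaining bits using Lemma 2.

*Up to position 2.* Block $B_k$ sets $r_0,l_1,r_1$, which starts $C_k$. Test 2 holds $B_k$ while $C_k$ sets its $r_0$. The test of $C_k$ then fails, and $B_k$ sets $l_2,r_2$.

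*Positions 2 to 8.* If $k=0$, the block proceeds to position 8 with $c_0=0$, as required. If $k\ge1$, it waits at position 2 while $B_{k-1}$ runs as in the induction hypothesis, with $v_k=0$. It then sets $l_3,r_3,l_4,r_4$, which locks $B_{k-1}$ and starts its clearing. Test 5 equals $-1$ until the last bit of $B_{k-1}$ is cleared. The second call proceeds in the same way, with $v_k=1$. At position 8, therefore, $C_k$ is full exactly when $\chi_k\wedge\neg\Phi_{k-1}$ was true in at least one call. This is the first assertion.

*Position 8, for $k<n$.* Test 9 fails exactly when $c_{k+1}=c_k=0$ and $\chi_{k+1}$ is true. By (10), this is exactly when $C_{k+1}$ can move. In that case $C_{k+1}$ sets its last two bits, after which test 9 holds. In either case $B_k$ then sets $l_9,r_9$.

*Positions 9 to 12.* If $C_k$ is not full, it now fills while test 10 holds $B_k$. Next $B_k$ sets $l_{10},r_{10},l_{11},r_{11}$ and waits while $C_k$ clears. Finally it sets $l_{12},r_{12}$. This proves the claim.

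Apply the claim to the root. Before $B_n$ reaches position 8, block $B_0$ has run $2^n$ times. If $\Phi_n$ is false, test 9 of the root fails and no bit is enabled. If $\Phi_n$ is true, the root passes test 9 and finishes as in the last step above. Its final flip sets $b_m$, after which no bit is enabled. ∎

**Proof of Theorem 3.** Each step takes polynomial time, and only the current policy needs to be stored. By (1), a fixed point is reached. So the problem is in PSPACE.

For hardness, apply Lemma 1 to the network of Lemma 3, in which $\alpha_m'=1$. Add a state $x_0$ with two actions:

- action 0 moves to the sink, with zero reward and cost;
- action 1 moves to $z_m$, with reward 1 and cost $\beta\varepsilon/2$.

Let $\delta$ be the point mass at $x_0$, let $\kappa=0$, and let $\pi_0$ choose action 0 everywhere. There are $2m+2=56n+58$ states, and (a) holds.

While $\pi(x_0)=0$, we have $V^\pi_\delta=J^\pi_\delta=s(\pi)=0$. The permitted switches at the $z_i$ are then exactly the enabled bits. By Lemma 1(ii), $\Delta V^\pi(x_0,1)\ge7/8$, and

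$$\Delta J^\pi(x_0,1)=\beta\big(\varepsilon/2+J^\pi(z_m)\big)\quad\begin{cases}\ge\beta\varepsilon/4,&b_m=0,\\\le-\beta\varepsilon/4,&b_m=1.\end{cases}\tag{11}$$

So the switch at $x_0$ is permitted exactly when $b_m=1$.

The iteration therefore follows the run of Lemma 3. If $\Phi_n$ is false, it stops with value zero. If $\Phi_n$ is true, it switches at $x_0$ once the run has ended, and the value becomes at least $7/8$. This proves hardness, (b) and (c). ∎

**Remark 3.** Solving the restricted MDP at each iteration, as in Chang (2023), does not avoid the difficulty. Suppose $\pi(x_0)=0$, and replace $\phi_\pi$ by the policy that is optimal at all states for the action sets $A_{J^\pi}$. Let $b$ and $b'$ be the old and new bits. Then $b_i'\ne b_i$ exactly when both $g_i(b)$ and $f_i(b')$ favor the flip.

Now $g_i$ depends only on later bits and $f_i$ only on earlier ones. So $b'$ arises from $b$ by scanning $i=1,\dots,m$ and flipping each bit that is enabled when reached. This variant follows the same run, making at most $m$ flips per iteration. It needs more than $2^n/m$ iterations, and its outcome is also PSPACE-hard to predict.

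Uniform sampling does not avoid the long run either.

**Corollary 1.** *Fix rational $\gamma,\beta\in(0,1)$. For each $n\ge1$ there is a CMDP with $O(n)$ states, at most two actions per state and $\delta$ of full support, together with a feasible $\pi_0$, on which random search with uniform $d$ has $\Pr(T>2^n)\ge1-N2^{-n}$.*

**Proof.** Take an instance from Theorem 3 and add $2n$ states. Each has two actions that lead to the sink with zero reward, at costs 0 and 1. Let $\pi_0$ choose cost 0 there. Put $\kappa=\varepsilon^m/4$. Let $\delta$ spread mass $\kappa$ evenly over the states $z_i,\bar z_i$, and the rest evenly over the other $2n+2$ states.

While $x_0$ and the new states keep their initial actions, $|J^\pi_\delta|\le\kappa/8$, so $0<s(\pi)\le9\kappa/8$. This is below the margin $2\varepsilon^m/3$ given by Lemma 1(i) and the margin $\beta\varepsilon/4$ in (11). Switches at the new states have $\Delta V^\pi=0$. The permitted switches are thus unchanged, and each now strictly increases $V_\delta$.

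Since $|J^\pi(x_0)|\le1/4$, a policy that chooses cost 1 at a new state has

$$J^\pi_\delta\ge\frac{3(1-\kappa)}{4(2n+2)}-\frac\kappa8>\kappa.$$

A uniform sample is therefore feasible with probability at most $4^{-n}$. With probability at least $1-N2^{-n}$, no sample in the first $2^n$ iterations is feasible. The search then follows the run of Lemma 3, and $T>2^n$. ∎

## 5. Concluding remarks

The low cost of one improvement step does not lead to a polynomial bound on the number of steps, even for fixed discounting factors. With unrestricted $\beta$, the bound $|\Pi|-1$ is exact. Uniform sampling reduces the worst-case expected stalling time to order $\sqrt{|\Pi|/N}$ when $N\le|\Pi|$.

Two questions remain open. For fixed $\beta$, the number of steps can be a positive power of $|\Pi|$, but we do not know the best exponent. Also, Theorem 3 concerns the fixed point that the iteration reaches. It does not settle how hard it is to find, by other means, some fixed point at least as good as a given feasible policy.
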